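\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Counterexample}[Theorem]{Counterexample}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sy}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Facial Rank Characterization of Uniform Metric Subregularity for Nonlinear Cone Programs}
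\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.}
Chieu, Trang and Yen [arXiv:2604.00365] proved that the constant rank constraint qualification and the metric subregularity constraint qualification (MSCQ) coincide for one affine second-order cone constraint. We establish an equivalence between a rank condition and metric subregularity for every $C^2$ mapping and every closed convex cone. The subregularity is required to be uniform, as in Hoffman's bound, over the small perturbations of the right-hand side that keep the system locally solvable. The rank condition asks that a rank deficiency on a face of the polar cone persist when both the point and the face move. Neither reducibility nor Robinson's constraint qualification is assumed. For products of second-order and semidefinite cones, we reduce the condition to finitely many rank inequalities for blocks of the Jacobian. For a single such cone, uniform MSCQ holds only under Robinson's constraint qualification and in two explicit exceptional cases. In particular, we determine the linear mappings that have a Hoffman constant over these cones.}
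\end{quote}

\section{Introduction}

Two classical theorems bound the distance to the solution set of $g(x)+b\in\K$ by the residual, with a constant that does not depend on $b$. Hoffman's theorem \cite{Hof52} applies when $g$ is linear and $\K$ is polyhedral, and covers every $b$ for which there is a solution. Robinson's theorem \cite{Rob76} applies locally to nonlinear mappings and arbitrary closed convex cones, under a constraint qualification (RCQ) that makes all nearby systems solvable.

In nonlinear programming, constant rank conditions connect these two situations. They include Janin's constant rank constraint qualification (CRCQ) \cite{Jan84}, the constant positive linear dependence condition (CPLD) \cite{QW00}, and its relaxation RCPLD \cite{AHSS12}. Under additional convexity or inner semicontinuity assumptions, conditions of this kind yield error bounds that are uniform over the solvable parameters, a property known as R-regularity relative to the domain \cite{MM22,MS11}.

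For nonpolyhedral cones, there are several competing notions of constant rank. Andreani and coworkers introduced sequential conditions based on eigenvectors \cite{AHMR23}, and a CRCQ based on the faces of a reduced cone \cite{AHMRS23,AHMR24}. Chieu, Trang and Yen \cite{CTY26} examined the latter for one affine second-order cone constraint. They found that its facial constant rank property is not locally preserved, listed the cases in which CRCQ holds, and deduced that CRCQ is equivalent to the metric subregularity constraint qualification (MSCQ). They asked what becomes of such results for other cones. Their equivalence cannot hold verbatim for nonlinear constraints, because RCQ implies MSCQ but not CRCQ. This raises the question of whether any conic rank condition is both necessary and sufficient for a subregularity property of general nonlinear systems.

We answer this question for the property shared by the theorems of Hoffman and Robinson, which we call {\it uniform MSCQ}. Our main result, Theorem~\ref{main}, states that for every $C^2$ mapping and every closed convex cone, uniform MSCQ is equivalent to a rank condition that we call {\it facial CPLD}. This condition differs from CRCQ in that the face moves together with the point. It involves no reduction mapping and no closedness requirement, and it is locally preserved. We then make it explicit for second-order cone and semidefinite constraints (Theorem~\ref{blocks}). For a single such constraint the outcome is rigid: apart from two exceptional cases, uniform MSCQ is the same as RCQ (Theorem~\ref{single}). It follows that, for one semidefinite constraint, the sequential CPLD of \cite{AHMR23} can improve on RCQ only in those two cases.

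Error bounds for linear conic systems without RCQ \cite{Lou21,NY02,Stu00} concern a fixed right-hand side. Sufficient conditions for error bounds that are uniform in a parameter are given in \cite{GM17}. The criteria for relative Lipschitz stability in \cite{MLYY21,YY23} use tangent cones to the parameter set, which here would be the unknown set of solvable right-hand sides. We borrow two ideas from the polyhedral theory. One is to derive error bounds from bounded multipliers of projection problems \cite{MM22,MS11}. The other is to consider only the subsystems that satisfy RCQ, as in the formula of Pe\~na, Vera and Zuluaga for the Hoffman constant \cite{PVZ21}. A nonpolyhedral cone has infinitely many faces, whose dimensions may jump, so arguments that fix an active index set are unavailable. Theorem~\ref{gapthm} and Lemma~\ref{sep} take their place.

Section 2 collects notation and known facts. Section 3 introduces facial CPLD and expresses it as a gap in the values of a regularity measure. The main equivalence is proved in Section 4. Section 5 treats second-order cone and semidefinite constraints, and Section 6 discusses the scope of the results.

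\section{Preliminaries}

All spaces are Euclidean, $\B_r(x)$ is the closed ball of radius $r$ about $x$, and $A^*$ is the adjoint of $A$. We write $\Q_m:=\{(y_0,y_r)\in\R\times\R^{m-1}\mid y_0\ge\|y_r\|\}$ for the second-order cone and $\Sy^m_+$ for the cone of real positive semidefinite matrices of order $m$.

Let $\K\subset\R^m$ be a closed convex cone, with polar $\K^*:=\{\lambda\mid\la\lambda,y\ra\le0\ \text{for all}\ y\in\K\}$. For $y\in\K$, the normal cone $N_\K(y)=\K^*\cap y^\perp$ is a face of $\K^*$. For $\lambda\in\K^*$, let $F_\lambda$ be the smallest face of $\K^*$ containing $\lambda$. Then $\lambda\in\ri F_\lambda$ and $F_0=\K^\perp$; see \cite[Section 18]{Roc70}.

Throughout, $g:\R^n\to\R^m$ is twice continuously differentiable,
\[
S(b):=\{x\in\R^n\mid g(x)+b\in\K\},\qquad \bar x\in S(0),\qquad \bar y:=g(\bar x).
\]
We use the following constraint qualifications.
\begin{itemize}
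\item {\it RCQ} holds at $\bar x$ if $N_\K(\bar y)\cap\ker\nabla g(\bar x)^*=\{0\}$.
\item {\it MSCQ} holds at $\bar x$ if $\dist(x,S(0))\le\kappa\dist(g(x),\K)$ for some $\kappa>0$ and all $x$ near $\bar x$.
\item {\it Uniform MSCQ} holds at $\bar x$ if there are $\kappa,\eta>0$ such that
\begin{equation}\label{U}
\dist(x,S(b))\le\kappa\dist(g(x)+b,\K)
\end{equation}
for all $x\in\B_\eta(\bar x)$ and all $b\in\B_\eta(0)$ with $S(b)\cap\B_\eta(\bar x)\ne\emptyset$.
\end{itemize}
For such $b$, inequality \eqref{U} gives $\dist(x,S(b))\le\kappa\|b-b'\|$ whenever $x\in S(b')\cap\B_\eta(\bar x)$. Thus uniform MSCQ expresses Lipschitz stability of the feasible set as long as it does not disappear.

We also need three known results.
\begin{itemize}
\item Under RCQ, inequality \eqref{U} holds for all $(x,b)$ near $(\bar x,0)$, and a Lagrange multiplier exists if $\bar x$ locally minimizes a $C^1$ function on $S(0)$ \cite[Theorems 2.87 and 3.9]{BS00}.
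\item (Straszewicz) Every extreme point of a closed convex set is a limit of exposed points of that set \cite[Theorem 18.6]{Roc70}.
\item (Barvinok \cite{Bar01}) Let $1\le s\le k-2$, and let $\mathcal A$ be an affine subspace of codimension $\binom{s+2}{2}$ in the symmetric matrices of order $k$. If $\mathcal A\cap\Sy^k_+$ is nonempty and bounded, then it contains a matrix of rank at most $s$.
\end{itemize}

\section{The Facial CPLD Condition for Nonlinear Cone Constraints}

The CRCQ of \cite{AHMRS23} controls ranks on each face separately as $x$ varies. This does not suffice for uniform MSCQ, even for a linear constraint.

\begin{Counterexample}\label{cex}
Let $\K=\Q_3$, $g(x)=(x,-x,0)$ for $x\in\R$, and $\bar x=0$. CRCQ holds at $\bar x$ by \cite[Example 4.5]{CTY26}. For $t>0$ and $b_t:=(0,t^3,t^2)$, we have $S(b_t)=[(t+t^3)/2,\infty)$. The distance from $0$ to this set is of order $t$, while the residual is $O(t^2)$. Hence uniform MSCQ fails. Note that $\nabla g(0)^*$ vanishes on the ray of $\K^*$ through $-(1,1,0)$, but not on the neighboring extreme rays.
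\end{Counterexample}

We therefore compare neighboring faces as well. For $\lambda\in\K^*$, define the rank deficiency
\[
\nu(x,\lambda):=\dim F_\lambda-\dim\nabla g(x)^*(\spn F_\lambda).
\]

\begin{Definition}\label{def}
The {\it facial CPLD} condition holds at $\bar x$ if:
\begin{itemize}
\item[(a)] $\nu(x,0)$ is constant for $x$ near $\bar x$;
\item[(b)] for every $\bar\lambda\in N_\K(\bar y)\setminus\K^\perp$ with $\nabla g(\bar x)^*\bar\lambda=0$, we have $\nu(x,\lambda)>\nu(x,0)$ for all $(x,y,\lambda)$ near $(\bar x,\bar y,\bar\lambda)$ with $y\in\K$ and $\lambda\in N_\K(y)$.
\end{itemize}
\end{Definition}

RCQ implies (a) and makes (b) vacuous. If $\K$ is polyhedral, then $F_\lambda\supset F_{\bar\lambda}$ for $\lambda\in\K^*$ near $\bar\lambda$, so only the face $F_{\bar\lambda}$ matters. Consequently, facial CPLD holds for all affine polyhedral constraints, and it reduces to RCPLD for $\K=\{0\}\times\R^q_+$.

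\medskip
Condition (a) allows us to separate the equality constraints hidden in $\K$. Put $E:=\spn\K$ and write $g=h+G$, with $h$ valued in $\K^\perp$ and $G$ valued in $E$. Then (a) says that $\nabla h$ has locally constant rank. Among the components of $h$ in an orthonormal basis of $\K^\perp$, choose a maximal family $c$ with independent gradients at $\bar x$, and complete it to local $C^2$ coordinates $(u,c)$. By the constant rank theorem, in these coordinates
\begin{equation}\label{nf}
x=(u,c),\qquad\bar x=0,\qquad h(u,c)=\psi(c),\qquad\|\psi(c)-\psi(c')\|\ge\|c-c'\|.
\end{equation}
We call \eqref{nf} the {\it normal form}. If $\inte\K\ne\emptyset$, the variable $c$ is absent.

In normal form, we use the notation
\[
A(x):=\nabla_uG(x),\qquad C:=\K^*\cap E,\qquad N(y):=C\cap y^\perp,
\]
and $V_\delta:=\{(u,c)\mid\|u\|\le\delta,\ \|c\|\le\delta\}$. The cone $C$ is pointed, and its polar in $E$ is $\K$. Let $C_\mu$ be the smallest face of $C$ containing $\mu$. If $\mu$ is the component of $\lambda\in\K^*$ in $E$, then $F_\lambda=\K^\perp+C_\mu$. Since $\nabla g(x)^*(\K^\perp)$ is the space of the variables $c$, it follows that
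\begin{equation}\label{null}
\nu(x,\lambda)-\nu(x,0)=\dim\big(\ker A(x)^*\cap\spn C_\mu\big).
\end{equation}
Finally, for $y\in\K$, put
\[
\sigma(x,y):=\min\{\|A(x)^*\mu\|\mid\mu\in N(y),\ \|\mu\|=1\},\qquad\min\emptyset:=+\infty.
\]
The inequality $\sigma((u,c),y)>0$ is RCQ at $w=u$ for the constraint $y+G(w,c)-G(u,c)\in\K$, regarded as a constraint in $E$.

\begin{Theorem}\label{gapthm}
For $g$ in normal form, the following are equivalent:
\begin{itemize}
\item[$(i)$] facial CPLD holds at $\bar x$;
\item[$(ii)$] there are $\gamma,\delta>0$ such that $\|A(x)^*\mu\|\ge\gamma\|\mu\|$ whenever $x\in V_\delta$, $y\in\K\cap\B_\delta(\bar y)$, $\mu\in N(y)$, and $A(x)^*$ is injective on $\spn C_\mu$;
\item[$(iii)$] there are $\gamma,\delta>0$ such that
\begin{equation}\label{gap}
\sigma(x,y)\notin(0,\gamma)\quad\text{for all}\ x\in V_\delta,\ y\in\K\cap\B_\delta(\bar y).
\end{equation}
\end{itemize}
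\end{Theorem}

\begin{proof}
$(i)\Leftrightarrow(ii)$. By compactness of the unit sphere, $(ii)$ fails exactly when there is a sequence $(x_k,y_k,\mu_k)\to(\bar x,\bar y,\bar\mu)$ such that $\bar\mu\ne0$, $A(\bar x)^*\bar\mu=0$, $y_k\in\K$, $\mu_k\in N(y_k)$, and $A(x_k)^*$ is injective on $\spn C_{\mu_k}$. The equality $A(\bar x)^*\bar\mu=0$ means that $\nabla g(\bar x)^*\bar\lambda=0$ for some $\bar\lambda\in\bar\mu+\K^\perp$. By \eqref{null}, such a sequence exists exactly when (b) fails.

$(ii)\Rightarrow(iii)$. Suppose that $0<\sigma(x,y)<\infty$, write $A:=A(x)$, and let the unit vector $\mu\in N(y)$ attain $\sigma(x,y)$. Take $\zeta\in\ker A^*\cap\spn C_\mu$. For small $t>0$, we have $\mu\pm t\zeta\in C_\mu\subset N(y)$, so
\[
\sigma(x,y)\|\mu\pm t\zeta\|\le\|A^*(\mu\pm t\zeta)\|=\sigma(x,y).
\]
Hence $\|\mu\pm t\zeta\|\le1$, which forces $\zeta=0$. Now $(ii)$ gives $\sigma(x,y)\ge\gamma$.

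$(iii)\Rightarrow(ii)$. Fix $x\in V_\delta$, $y\in\K\cap\B_{\delta/2}(\bar y)$ and a vector $v$. Write $A:=A(x)$ and
\[
\Lambda:=\{\mu\in N(y)\mid A^*\mu=v\}.
\]
If $\mu\in\Lambda$ and $A^*$ is injective on $\spn C_\mu$, then $\mu$ is an extreme point of $\Lambda$. By Straszewicz's theorem, it suffices to prove $\|v\|\ge\gamma\|\mu\|$ for every exposed point $\mu$ of $\Lambda$. Since $\sigma(x,y)$ may vanish, we do this by perturbing $y$.

Choose $d\in E$ with $\la d,\xi-\mu\ra<0$ for all $\xi\in\Lambda\setminus\{\mu\}$, and consider the concave functions
\[
q_t(\xi):=\la y+td,\xi\ra-\tfrac12\|A^*\xi-v\|^2.
\]
On $C$ we have $q_0\le0$, with equality precisely on $\Lambda$, and
\[
q_t(\xi)-q_t(\mu)=q_0(\xi)+t\la d,\xi-\mu\ra.
\]
Fix $\varepsilon>0$, and put $\Sigma:=\{\xi\in C\mid\|\xi-\mu\|=\varepsilon\}$. The function $q_0$ is negative on the compact subset of $\Sigma$ where $\la d,\xi-\mu\ra\ge0$. Hence there is $t\in(0,\varepsilon)$ with $q_t<q_t(\mu)$ on $\Sigma$. By concavity, $q_t$ attains its maximum over $C$, and all maximizers lie in $\B_\varepsilon(\mu)$.

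Let $\mu_t$ be a maximizer. The optimality condition reads
\[
y_t:=y+td-AA^*(\mu_t-\mu)\in\K,\qquad\mu_t\in N(y_t).
\]
If $\zeta\in N(y_t)\cap\ker A^*$, then $\la y+td,\zeta\ra=\la y_t,\zeta\ra=0$, so $\mu_t+s\zeta$ is a maximizer for every $s\ge0$. The set of maximizers is bounded, so $\zeta=0$. Therefore $\sigma(x,y_t)>0$. For small $\varepsilon$ we have $y_t\in\B_\delta(\bar y)$, and \eqref{gap} yields $\|A^*\mu_t\|\ge\gamma\|\mu_t\|$. Letting $\varepsilon\downarrow0$ gives $\|v\|\ge\gamma\|\mu\|$.
\end{proof}

\section{The Equivalence of Facial CPLD and Uniform MSCQ}

For an affine constraint over a cone with nonempty interior, the failure of RCQ at one feasible point rules out strictly feasible points. We first show that the gap \eqref{gap} restores this property for nonlinear constraints, on a neighborhood that does not depend on the perturbation.

Let $g$ be in normal form on $V_\delta$. Fix $e\in\ri\K$ with $\|e\|\le1$, a Lipschitz constant $L$ of $G$ on $V_\delta$, and $\rho>0$ such that
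\begin{equation}\label{taylor}
\|G(u',c)-G(u,c)-A(u,c)(u'-u)\|\le\tfrac\rho2\|u'-u\|^2\quad\text{on}\ V_\delta.
\end{equation}

\begin{Lemma}\label{sep}
Suppose that \eqref{gap} holds. Then there is $r\in(0,\delta)$ with the following property. If $\|u_0\|,\|u_1\|,\|c\|\le r$, $y\in\K\cap\B_r(\bar y)$ and $\sigma((u_0,c),y)=0$, then
\[
y+G(u_1,c)-G(u_0,c)\notin\ri\K.
\]
\end{Lemma}

\begin{proof}
We may assume $C\ne\{0\}$, since otherwise $\sigma\equiv+\infty$. The set $D:=\{\mu\in C\mid\la\mu,e\ra=-1\}$ is a compact convex base of $C$, and $1\le\|\mu\|\le\theta$ on $D$ for some $\theta$. Put $\beta:=\rho\theta$, and choose $r>0$ such that
\[
5r<\delta,\qquad12\beta r<\gamma,\qquad r+4Lr(1+\theta)\le\delta.
\]
Given $u_0,u_1,c,y$ as in the statement, define for $\|u\|\le\delta$
\[
Y(u):=y+G(u,c)-G(u_0,c),\quad\phi(u):=\max_{\mu\in D}\la\mu,Y(u)\ra,\quad\hat y(u):=Y(u)+\phi(u)e.
\]
Since $Y(u)\in\ri\K$ implies $\phi(u)<0$, it suffices to show that $\phi(u_1)\ge0$.

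We have $\hat y(u)\in\K$, and the maximum defining $\phi(u)$ is attained exactly on $D\cap N(\hat y(u))$. By Danskin's theorem, the directional derivative of $\phi$ at $u$ is the support function of the compact convex set
\[
\partial\phi(u):=A(u,c)^*\big[D\cap N(\hat y(u))\big].
\]
Moreover, \eqref{taylor} gives
\begin{equation}\label{weak}
\phi(u')\ge\phi(u)+\la s,u'-u\ra-\tfrac\beta2\|u'-u\|^2\quad\text{for}\ s\in\partial\phi(u).
\end{equation}
Thus $\phi+\frac\beta2\|\cdot\|^2$ is convex. Note that $0\in\partial\phi(u)$ if and only if $\sigma((u,c),\hat y(u))=0$. By assumption, $\phi(u_0)=0$, $\hat y(u_0)=y$ and $0\in\partial\phi(u_0)$.

For $\|w\|\le r$, consider the proximal point
\[
p(w):=\operatorname*{argmin}_{\|u\|\le\delta}\big\{\phi(u)+\beta\|u-w\|^2\big\}.
\]
The function $\phi+\beta\|\cdot\|^2$ is $\beta$-strongly convex, so $p$ is single-valued and $2$-Lipschitz. By \eqref{weak}, $p(u_0)=u_0$. Hence $\|p(w)-u_0\|\le4r$, and consequently
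\[
\|p(w)\|<\delta,\qquad\|p(w)-w\|\le6r,\qquad\hat y(p(w))\in\B_\delta(\bar y).
\]
The optimality condition $2\beta(w-p(w))\in\partial\phi(p(w))$ shows that
\[
\sigma\big((p(w),c),\hat y(p(w))\big)\le12\beta r<\gamma.
\]
By \eqref{gap}, this number is zero. Thus $0\in\partial\phi(p(w))$ for every $w\in\B_r(0)$. Applying \eqref{weak} with $s=0$ at two such points, we obtain
\[
|\phi(p(w))-\phi(p(w'))|\le2\beta\|w-w'\|^2.
\]
So $\phi\circ p$ is constant on $\B_r(0)$, and $\phi(u_1)\ge\phi(p(u_1))=\phi(p(u_0))=0$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $\K$ be any closed convex cone, let $g$ be of class $C^2$, and let $g(\bar x)\in\K$. The following are equivalent:
\begin{itemize}
\item[$(i)$] facial CPLD holds at $\bar x$;
\item[$(ii)$] uniform MSCQ holds at $\bar x$;
\item[$(iii)$] there are $\kappa,\eta>0$ such that, whenever $\|b\|\le\eta$ and $x\in\B_\eta(\bar x)$ locally minimizes a $C^1$ function $f$ on $S(b)$, some $\lambda\in N_\K(g(x)+b)$ satisfies
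\[
\nabla f(x)+\nabla g(x)^*\lambda=0,\qquad\|\lambda\|\le\kappa\|\nabla f(x)\|.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Up to the values of the constants, all three assertions are invariant under local $C^2$ changes of the variable $x$. We may therefore use the normal form as soon as (a) is known.

In normal form, we shall use the following estimate twice. Suppose that $a\in E$, $G(p,c)+a\in\K$, and $u-p=A(p,c)^*\mu$ with $\mu\in N(G(p,c)+a)$. Then \eqref{taylor} gives
\begin{equation}\label{proj}
\begin{aligned}
\|u-p\|^2=\la\mu,A(p,c)(u-p)\ra
&\le\la\mu,G(u,c)+a\ra+\tfrac\rho2\|\mu\|\|u-p\|^2\\
&\le\|\mu\|\Big(\dist(G(u,c)+a,\K)+\tfrac\rho2\|u-p\|^2\Big).
\end{aligned}
\end{equation}

$(i)\Rightarrow(ii)$. By Theorem~\ref{gapthm}, \eqref{gap} holds. Take $r$ from Lemma~\ref{sep}, and choose $\eta>0$ with $(4L+3)\eta\le r$ and $\rho\eta<\gamma$. Let $\|b\|\le\eta$, $x=(u,c)\in\B_\eta(0)$ and $(u',c')\in S(b)\cap\B_\eta(0)$. Write $b=b_0+b_1$ with $b_0\in\K^\perp$ and $b_1\in E$, and put $R:=\dist(g(x)+b,\K)$. Since $\psi(c')+b_0=0$, we get
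\[
\|c-c'\|\le\|\psi(c)+b_0\|\le R,\qquad R':=\dist(G(u,c')+b_1,\K)\le(1+L)R.
\]
For $t\in(0,\eta]$, let $p_t$ be a point nearest to $u$ in the set
\[
\{w\in\B_\delta(0)\mid G(w,c')+b_1+te\in\K\},
\]
which contains $u'$. Then $\|p_t-u\|\le2\eta$ and $\|p_t\|\le3\eta\le r$. The point $y_t:=G(p_t,c')+b_1+te$ belongs to $\K\cap\B_r(\bar y)$, and
\[
y_t+G(u',c')-G(p_t,c')=G(u',c')+b_1+te\in\ri\K.
\]
Lemma~\ref{sep} shows that $\sigma((p_t,c'),y_t)>0$, and so this number is at least $\gamma$.

Thus the projection problem satisfies RCQ at $p_t$, where the constraint $\|w\|\le\delta$ is inactive. There is $\mu_t\in N(y_t)$ with $u-p_t=A(p_t,c')^*\mu_t$, and necessarily $\gamma\|\mu_t\|\le\|u-p_t\|$. Adding $te$ does not increase the distance to $\K$, so \eqref{proj} yields
\begin{equation}\label{sharp}
(\gamma-\rho\eta)\|u-p_t\|\le R'.
\end{equation}
If $p$ is a cluster point of $p_t$ as $t\downarrow0$, then $(p,c')\in S(b)$. Hence \eqref{U} holds with $\kappa=1+(1+L)/(\gamma-\rho\eta)$.

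$(ii)\Rightarrow(iii)$. Take $\kappa,\eta$ from \eqref{U}, and let $x\in\B_{\eta/2}(\bar x)$ locally minimize $f$ on $S(b)$, where $\|b\|\le\eta$. By exact penalization \cite[Proposition 2.4.3]{Cla83} and \eqref{U}, for each $\varepsilon>0$ the point $x$ is an unconstrained local minimizer of
\[
f+\kappa(\|\nabla f(x)\|+\varepsilon)\dist(g(\cdot)+b,\K).
\]
The subdifferential of $\dist(\cdot,\K)$ at $y\in\K$ is $N_\K(y)\cap\B_1(0)$. The chain rule therefore gives a multiplier of norm at most $\kappa(\|\nabla f(x)\|+\varepsilon)$. Now let $\varepsilon\downarrow0$.

$(iii)\Rightarrow(i)$. We first verify (a). Fix $y\in\ri\K$ with $\|y-\bar y\|<\eta/2$, so that $N_\K(y)=\K^\perp$. For $x$ near $\bar x$, put $b:=y-g(x)$. For each $\lambda\in\K^\perp$, the function $-\la\lambda,g(\cdot)\ra$ is constant on $S(b)$. By $(iii)$, there is $\lambda'\in\K^\perp$ with
\[
\nabla g(x)^*\lambda'=\nabla g(x)^*\lambda,\qquad\|\lambda'\|\le\kappa\|\nabla g(x)^*\lambda\|.
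\]
Thus every nonzero singular value of the restriction of $\nabla g(x)^*$ to $\K^\perp$ is at least $1/\kappa$. Singular values are continuous, so (a) follows.

Pass to the normal form, and denote the new constants again by $\kappa,\eta$. We verify \eqref{gap}. Let $x=(u,c)$ and $y\in\K$ satisfy $\|x\|<\eta$, $\|y-g(x)\|<\eta$ and $\sigma(x,y)>0$, and let $\mu\in N(y)$ be a unit vector. For small $t>0$, put $b_t:=y-g(x)+t\mu$. Near $x$, the set $S(b_t)$ consists of the points $(w,c)$ with
\[
y+G(w,c)-G(u,c)+t\mu\in\K.
\]
Let $(p_t,c)$ be such a point nearest to $x$. By RCQ, it exists and $\|p_t-u\|=O(t)$. Put $y_t:=g(p_t,c)+b_t\in\K$.

Applying $(iii)$ to the objective $\frac12\|w-u\|^2$, we find $\mu_t\in N(y_t)$ with $u-p_t=A(p_t,c)^*\mu_t$ and $\|\mu_t\|\le\kappa\|u-p_t\|$. Since $\dist(y+t\mu,\K)\le t$, estimate \eqref{proj} gives $\|u-p_t\|\le\kappa t+O(t^2)$. Consequently,
\[
0\ge\la\mu,y_t\ra=t+\la A(x)^*\mu,p_t-u\ra+O(t^2)\ge t\big(1-\kappa\|A(x)^*\mu\|\big)+O(t^2).
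\]
Hence $\sigma(x,y)\ge1/\kappa$. Theorem~\ref{gapthm} now yields $(i)$.
\end{proof}

Uniform MSCQ passes to nearby points and nearby right-hand sides by its definition. We therefore obtain the following contrast with \cite[Proposition 3.3]{CTY26}.

\begin{Corollary}
If facial CPLD holds at $\bar x$, then facial CPLD and MSCQ hold for the constraint $g(\cdot)+b\in\K$ at $x$, for all $(x,b)$ near $(\bar x,0)$ with $x\in S(b)$.
\end{Corollary}

\begin{Remark}
If $\inte\K\ne\emptyset$, no nonlinear change of variables is needed and $R'=R$ in \eqref{sharp}. The proof then shows that the infimum of the constants $\kappa$ in \eqref{U}, over all $\eta>0$, is the upper limit of $1/\sigma(x,y)$ as $(x,y)\to(\bar x,\bar y)$ with $y\in\K$ and $\sigma(x,y)>0$. For linear inequalities, this is the formula of \cite{PVZ21}.
\end{Remark}

Theorem~\ref{main} applies even to cones that are not facially exposed.

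\begin{Example}
Let $\K\subset\R^3$ be the exponential cone, and let $\bar y=0$. The nonzero proper faces of $\K^*$ are one two-dimensional face $F$ and the extreme rays, none of which is isolated; see \cite{LLP23}. Put $M:=\K^*\cap\ker\nabla g(\bar x)^*$.

If $M$ contains an extreme ray of $\K^*$, then (b) forces $\nabla g(x)^*$ to vanish on three distinct extreme rays, so $g$ is locally constant. If it does not, then $\dim M\le1$. Indeed, both edges of a two-dimensional $M$ would be generated by points of $\ri F$, which would give $M=F$. Thus uniform MSCQ holds exactly when RCQ holds, or $g$ is locally constant, or $M=\R_+\bar\lambda$ with $F_{\bar\lambda}\in\{F,\K^*\}$ and $\nu(x,\bar\lambda)>0$ for all $x$ near $\bar x$.
\end{Example}

\section{Characterization of Uniform MSCQ for Second-Order Cone and Semidefinite Constraints}

In this section we consider the system
\begin{equation}\label{sys}
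g_0(x)=0,\qquad g_i(x)\in\K_i\quad(i=1,\dots,q),
\end{equation}
where each $\K_i$ is $\R_+$, a cone $\Q_{m_i}$ with $m_i\ge3$, or a cone $\Sy^{m_i}_+$. Thus $\K=\{0\}\times\K_1\times\dots\times\K_q$. The moving faces can be eliminated from Definition~\ref{def} by means of the following lemma.

\begin{Lemma}\label{rot}
Let $z\in\K_i\setminus\{0\}$, let $Z$ be the span of the smallest face of $\K_i$ containing $z$, and let $X\in Z^\perp$. Suppose that for every linear automorphism $T$ of $\K_i$ near the identity there is $z_T\in Z$ with $\la Tz_T,X\ra=0$, and that $z_T\to z$ as $T\to I$. Then $X=0$.
\end{Lemma}

\begin{proof}
If $z\in\inte\K_i$, then $Z^\perp=\{0\}$. Two cases remain.

{\it Case 1: $\K_i=\Q_m$ and $z=(z_0,z_r)$ is a boundary point.} Here $z_T$ is a nonzero multiple of $z$. Taking for $T$ the rotations of the last $m-1$ coordinates, we see that $X_0z_0+\la X_r,w\ra=0$ for all $w$ near $z_r$ with $\|w\|=\|z_r\|$. Since $m-1\ge2$ and $z_0=\|z_r\|>0$, this gives $X=0$.

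{\it Case 2: $\K_i=\Sy^m_+$ and $z$ is singular.} In a suitable orthonormal basis, $z=\operatorname{diag}(W,0)$ with $W$ positive definite, and the block $X_{11}$ is zero. For any matrix $B$ of the appropriate size, let $T$ be the congruence by $\left(\begin{smallmatrix}I&0\\tB&I\end{smallmatrix}\right)$, and write $z_T=\operatorname{diag}(W_t,0)$. Then
\[
2t\la BW_t,X_{21}\ra+t^2\la BW_tB^*,X_{22}\ra=0.
\]
Dividing by $t$ and letting $t\to0$ gives $\la BW,X_{21}\ra=0$ for all $B$, so $X_{21}=0$. Dividing now by $t^2$ gives $\la BWB^*,X_{22}\ra=0$ for all $B$, so $X_{22}=0$.
\end{proof}

Define the pointed closed convex cone
\[
\mathcal M:=\Big\{z\in\prod_{i=1}^q\K_i\ \Big|\ \la z_i,g_i(\bar x)\ra=0\ \text{for all}\ i,\quad\sum_{i=1}^q\nabla g_i(\bar x)^*z_i\in\im\nabla g_0(\bar x)^*\Big\}.
\]
For $z\in\prod_i\K_i$, let $I(z):=\{i\mid z_i\ne0\}$ and $d(z):=\sum_id(z_i)$, where $d(z_i)$ is the dimension of the smallest face of $\K_i$ containing $z_i$. For $\Q_m$ this dimension is $0$, $1$ or $m$. For a positive semidefinite matrix of rank $r$ it is $r(r+1)/2$. In each case $d(z_i)$ is lower semicontinuous on $\K_i$.

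\begin{Theorem}\label{blocks}
Uniform MSCQ holds for \eqref{sys} at $\bar x$ if and only if $\nabla g_0$ has constant rank $r_0$ near $\bar x$ and, for every $z$ generating an extreme ray of $\mathcal M$,
\begin{equation}\label{rk}
\rank\nabla\big(g_0,(g_i)_{i\in I(z)}\big)(x)\le r_0+d(z)-1\quad\text{for all $x$ near $\bar x$}.
\end{equation}
In that case, equality holds in \eqref{rk}.
\end{Theorem}

The pair $(I(z),d(z))$ takes finitely many values, so \eqref{rk} is a finite list of conditions.

\begin{proof}
By Theorem~\ref{main}, we may replace uniform MSCQ by facial CPLD. Both sides of the equivalence include (a), so we use the normal form. Then $C=-\prod_i\K_i$ and $\mathcal M=-[N(\bar y)\cap\ker A(\bar x)^*]$. The left-hand side of \eqref{rk} equals $r_0+\rank A_{I(z)}(x)$, where $A_J(x)$ consists of the blocks of $A(x)$ with indices in $J$.

Suppose that \eqref{rk} holds, and let $\bar z\in\mathcal M\setminus\{0\}$. Write $\bar z$ as a sum of generators of extreme rays of $\mathcal M$, and let $z$ be one of them. For $z'\in\prod_i\K_i$ near $\bar z$, we have $d(z_i')\ge d(\bar z_i)\ge d(z_i)$ for all $i$. Hence the elements of $\spn C_{-z'}$ supported on $I(z)$ form a space of dimension at least $d(z)$. For $x$ near $\bar x$, this exceeds $\rank A_{I(z)}(x)$. So $A(x)^*$ is not injective on $\spn C_{-z'}$, and (b) follows from \eqref{null}.

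Conversely, assume (b), let $z$ generate an extreme ray of $\mathcal M$, and put $Z:=\spn C_{-z}=\prod_iZ_i$. If $\zeta\in Z\cap\ker A(\bar x)^*$, then $z\pm t\zeta\in\mathcal M$ for small $t$. Therefore
\begin{equation}\label{line}
Z\cap\ker A(\bar x)^*=\R z.
\end{equation}
Let $T$ be a blockwise automorphism of $\prod_i\K_i$. By self-duality, $(T^*)^{-1}$ is also an automorphism, and $-Tz\in N((T^*)^{-1}\bar y)$. Moreover, $\spn C_{-Tz}=TZ$. Thus (b) shows that
\begin{equation}\label{pers}
Z\cap\ker(A(x)^*T)\ne\{0\}\quad\text{for all $(x,T)$ near $(\bar x,I)$}.
\end{equation}
By \eqref{line}, \eqref{pers} and lower semicontinuity of the rank, $Z\cap\ker A(x)^*$ is a line for $x$ near $\bar x$. It has a generator $z^x$ that tends to $z$ as $x\to\bar x$, and hence $C_{-z^x}=C_{-z}$ for $x$ near $\bar x$.

Fix such an $x$. By \eqref{pers}, we can choose $z_T\in Z\cap\ker(A(x)^*T)$ with $\|z_T\|=\|z^x\|$ and $\la z_T,z^x\ra\ge0$. Then $z_T\to z^x$ as $T\to I$. Every $X\in\im A(x)\cap Z^\perp$ satisfies $\la Tz_T,X\ra=0$. If $T$ acts only on a block $i\in I(z)$, the other blocks contribute zero to this inner product, and Lemma~\ref{rot} gives $X_i=0$.

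It follows that $A_{I(z)}(x)$ and $\Pi_ZA(x)$ have the same kernel, where $\Pi_Z$ is the orthogonal projector onto $Z$. Hence
\[
\rank A_{I(z)}(x)=\dim A(x)^*(Z)=d(z)-1.\qedhere
\]
\end{proof}

\begin{Example}
Let $\varphi$ be a $C^2$ function with $\varphi(\bar x)=0$ and $\nabla\varphi(\bar x)\ne0$, and consider
\[
\varphi(x)I\in\Sy^m_+,\qquad-\varphi(x)-\varphi(x)^2\ge0.
\]
Here $\mathcal M=\{(z_1,\tr z_1)\mid z_1\in\Sy^m_+\}$, so RCQ fails. On each extreme ray, $z_1$ has rank one and $d(z)=2$. The Jacobian has rank one. Thus uniform MSCQ holds, under arbitrary symmetric perturbations of the matrix constraint.
\end{Example}

For a single cone, we obtain a nonlinear and uniform counterpart of the list in \cite[Theorem 4.4]{CTY26}.

\begin{Theorem}\label{single}
Let $\K=\Q_m$ with $m\ge3$, or $\K=\Sy^m_+$. Uniform MSCQ holds for $g(x)\in\K$ at $\bar x$ exactly in the following cases:
\begin{itemize}
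\item[$(i)$] RCQ holds at $\bar x$;
\item[$(ii)$] $g$ is constant near $\bar x$;
\item[$(iii)$] $N_\K(\bar y)\cap\ker\nabla g(\bar x)^*$ is a ray that meets $\ri N_\K(\bar y)$, and $\rank\nabla g(x)=\dim N_\K(\bar y)-1$ for all $x$ near $\bar x$.
\end{itemize}
\end{Theorem}

\begin{proof}
Each case satisfies the conditions of Theorem~\ref{blocks}. Conversely, suppose that uniform MSCQ holds and RCQ fails, so that $\mathcal M\ne\{0\}$. By Theorem~\ref{blocks}, every generator $z$ of an extreme ray of $\mathcal M$ satisfies
\begin{equation}\label{same}
\rank\nabla g(x)=d(z)-1\quad\text{for all $x$ near $\bar x$}.
\end{equation}
In particular, $d(z)$ is the same for all these generators. Fix one of them.

{\it Case 1: $d(z)=1$.} Then \eqref{same} gives $(ii)$.

{\it Case 2: $-z\in\ri N_\K(\bar y)$.} Then \eqref{line} and \eqref{same} give $(iii)$.

{\it Case 3: neither of these holds.} This is possible only when $\K=\Sy^m_+$ and $1<r<k$, where $r:=\rank z$ and $k:=\dim\ker\bar y$. Identify $-N_\K(\bar y)$ with $\Sy^k_+$. By \eqref{line} and \eqref{same}, the restriction of $\nabla g(\bar x)^*$ to $\spn\Sy^k_+$ has rank $d(z)-1$. Hence
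\[
\mathcal A:=\{w\in\spn\Sy^k_+\mid\nabla g(\bar x)^*w=0,\ \tr w=1\}
\]
has codimension $d(z)=\binom{r+1}{2}$, and $\mathcal A\cap\Sy^k_+$ is nonempty and bounded. Barvinok's theorem with $s=r-1$ provides a nonzero element of $\mathcal M$ of rank less than $r$. Writing it as a sum of generators of extreme rays, we find a generator $z'$ with $d(z')<d(z)$. This contradiction excludes Case 3.
\end{proof}

For $\Q_m$, case $(iii)$ goes beyond $(ii)$ only at the vertex. There it says that $\im\nabla g(\bar x)$ is a hyperplane meeting $\Q_m$ only at the origin, and that the rank of $\nabla g$ stays equal to $m-1$.

We say that a linear mapping $A$ {\it has a Hoffman constant over $\K$} if \eqref{U} holds for $g=A$, with one $\kappa$, for all $x$ and all $b$ with $S(b)\ne\emptyset$.

\begin{Corollary}
A linear mapping $A$ has a Hoffman constant over a closed convex cone $\K$ if and only if facial CPLD holds for $Ax\in\K$ at the origin. For $\K=\Q_m$ with $m\ge3$, or $\K=\Sy^m_+$, this happens exactly when
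\[
\im A\cap\inte\K\ne\emptyset,\qquad\text{or}\quad A=0,\qquad\text{or}\quad\im A=z^\perp\ \text{for some}\ z\in\inte\K.
\]
\end{Corollary}

\begin{proof}
Since $S(tb)=tS(b)$ for $t>0$, the existence of a Hoffman constant is equivalent to uniform MSCQ at the origin. Apply Theorems~\ref{main} and~\ref{single}.
\end{proof}

Our last consequence concerns the sequential CPLD of \cite[Section 4]{AHMR23} for $\K=\Sy^m_+$. Let $k:=\dim\ker\bar y$. That condition requires the following for all sequences $x^j\to\bar x$ and $\Delta^j\to0$. Along a subsequence, there are orthonormal eigenvectors $e_i^j\to e_i$, $i=1,\dots,k$, for the $k$ smallest eigenvalues of $g(x^j)+\Delta^j$, such that $\{\nabla g(x^j)^*(e_i^je_i^{j*})\}_{i\in J}$ is linearly dependent for large $j$ whenever $\{\nabla g(\bar x)^*(e_ie_i^*)\}_{i\in J}$ is positively linearly dependent.

\begin{Corollary}
For the constraint $g(x)\in\Sy^m_+$, sequential CPLD implies uniform MSCQ. Hence it can hold only in the three cases of Theorem~\ref{single}.
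\end{Corollary}

\begin{proof}
Suppose that facial CPLD fails. Then there are $x^j\to\bar x$ and positive semidefinite matrices $y^j\to\bar y$ and $z^j\to\bar z\ne0$ such that $y^jz^j=0$, $\nabla g(\bar x)^*\bar z=0$, and $\nabla g(x^j)^*$ is injective on $\spn F_{-z^j}$.

Diagonalize $y^j$ and $z^j$ in a common orthonormal basis. Choose $\Delta^j\to0$ so that $g(x^j)+\Delta^j$ is diagonal in this basis and has simple eigenvalues. The eigenvectors $e_i^j$ are then basis vectors up to sign, and $z^j=\sum_{i=1}^k\alpha_i^je_i^je_i^{j*}$ for large $j$. Along the subsequence given by sequential CPLD, $\alpha_i^j\to\alpha_i\ge0$.

The set $J:=\{i\mid\alpha_i>0\}$ indexes a positively linearly dependent family at $\bar x$. For large $j$, however, the matrices $e_i^je_i^{j*}$, $i\in J$, are linearly independent elements of $\spn F_{-z^j}$. Their images under $\nabla g(x^j)^*$ are therefore linearly independent, contrary to sequential CPLD.
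\end{proof}

\section{Concluding Remarks}

For $C^2$ constraints over an arbitrary closed convex cone, facial CPLD characterizes both uniform MSCQ and the existence of uniformly bounded Lagrange multipliers. It is therefore the weakest constraint qualification with either consequence. For second-order cone and semidefinite constraints it amounts to finitely many rank conditions, and for a single such constraint it adds only two cases to RCQ. A constant rank condition that covers substantially more of these constraints must give up uniformity in the right-hand side, as CRCQ does in Counterexample~\ref{cex}.

Our results do not characterize MSCQ for one fixed right-hand side. Also, since RCQ implies facial CPLD, the latter cannot guarantee the strong second-order necessary conditions that hold under CRCQ. Finally, Lemma~\ref{sep} relies on the Lipschitz continuity of $\nabla g$, and we do not know whether Theorem~\ref{main} remains valid for $C^1$ mappings and arbitrary cones.

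\end{document}
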